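\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On directional derivatives of strongly cone-paraconvex mappings:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bednarczuk and Le\'sniewski on
directional derivatives of strongly cone-paraconvex mappings with values in a
weakly sequentially complete Banach space ordered by a normal cone. Doubling
the correction term in their difference quotient reduces the theorem to the
convergence of a single monotone sequence.
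\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.}
Primary 49J50; Secondary 46B40, 52A41

\noindent{\bf Keywords:} strongly paraconvex mappings, directional derivative,
normal cones, regular cones, weak sequential completeness

\section{Introduction}

Several relaxations of convexity retain the differentiability properties of
convex functions. For real-valued functions this is true of semiconvexity
\cite{cannarsa} and of strong $\alpha(\cdot)$-paraconvexity \cite{rolewicz1}.
For mappings into ordered spaces, the convex case was treated by Valadier
\cite{valadier}, Borwein \cite{borwein} and N\'emeth \cite{nemeth}. The
following notion is due to Rolewicz \cite{rolewicz2}.

Let $X$ and $Y$ be real normed spaces and let $K\subset Y$ be a closed convex
cone. We write $x\le y$ when $y-x\in K$. Throughout,
$\alpha:[0,\infty)\to[0,\infty)$ is nondecreasing and $\alpha(t)/t\to0$ as
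$t\to0^+$. Given $k_0\in K$ and $C\ge0$, we call $F:X\to Y$ \emph{strongly
$\alpha(\cdot)$-$k_0$ paraconvex} with constant $C$ on a convex set
$A\subset X$ if
\begin{equation}\label{para}
F(\lambda x_1+(1-\lambda)x_2)\le\lambda F(x_1)+(1-\lambda)F(x_2)
+C\min\{\lambda,1-\lambda\}\,\alpha(\|x_1-x_2\|)\,k_0
\end{equation}
whenever $x_1,x_2\in A$ and $0\le\lambda\le1$. The case $C=0$ is cone
convexity.

Bednarczuk and Le\'sniewski \cite[Theorem 4.2]{BL1} extended a result of
Valadier by showing that such mappings have directional derivatives when $Y$ is
a weakly sequentially complete Banach space and $K$ is normal. They applied this
to G\^ateaux differentiability in \cite{BL2}. Their proof, the only one we know
of, works with a corrected difference quotient that is monotone up to an error
term. They prove convergence under each functional in the dual cone $K^*$, pass
to all functionals by Krein's decomposition $Y^*=K^*-K^*$, and compare the weak
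limits along different sequences. Norm convergence then comes from a Dini-type
lemma designed to tolerate the error term.

In this note we reprove their theorem (Theorem \ref{main}) by removing the error
term at the start. If the correction is doubled, each value of the corrected
quotient dominates all its values sufficiently near $0$. It is then enough to
consider one decreasing sequence. The dual cone, Krein's decomposition, the
comparison of weak limits and the perturbed Dini lemma are no longer needed. The
only theorem quoted in the proof is that closed convex sets are weakly closed.
The argument also applies to every regular cone (Remark \ref{regular}).

\section{Preliminary facts}

The cone $K$ is \emph{normal} if, for some $\gamma>0$,
\begin{equation}\label{normal}
0\le x\le y\quad\Longrightarrow\quad\|x\|\le\gamma\|y\|.
\end{equation}
The space $Y$ is \emph{weakly sequentially complete} if a sequence $(y_n)$ has a
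weak limit in $Y$ whenever $(y^*(y_n))$ converges for every $y^*\in Y^*$. We use
\emph{Mazur's theorem} in the following form: a norm closed convex subset of a
normed space is weakly closed \cite[Theorem 3.12]{rudin}.

The directions $h$ considered at a point $x_0\in A$ are those for which
$x_0+th\in A$ for all sufficiently small $t$. Here $t$ takes both signs, as it
does in \cite{BL1}, where the proof of Proposition 3.3 applies \eqref{para} at
$x_0-th$. Positive $t$ alone would not suffice, even for real convex functions.

\begin{example}
Take $X=Y=\mathbb R$, $K=[0,\infty)$, $x_0=0$ and $h=1$. The function
$F(x)=-\sqrt{|x|}$ is convex on $A=[0,1]$, but $(F(t)-F(0))/t\to-\infty$ as
$t\to0^+$.
\end{example}

\section{Eventual monotonicity of difference quotients}

Let $F$ satisfy \eqref{para} on $A$. Fix $x_0\in A$, a unit vector $h\in X$ and
$r>0$ such that $x_0+th\in A$ for $|t|\le r$. Put
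$f(t):=F(x_0+th)-F(x_0)$ and, for $0<t\le r$,
\begin{equation}\label{psi}
e(t):=C\,\frac{\alpha(t)}{t},\qquad
\psi(t):=\frac{f(t)}{t}+2e(t)k_0 .
\end{equation}
The quotient used in \cite{BL1} has $e(t)$ in place of $2e(t)$. The two chord
estimates in the next proof correspond to Propositions 3.2 and 3.3 of that
paper. The factor $2$ is what makes (i) free of any error term.

\begin{proposition}\label{mono}
The mapping $\psi:(0,r]\to Y$ has the following properties.
\begin{itemize}
\item[(i)] For each $t\in(0,r]$ we have $\psi(s)\le\psi(t)$ for all
sufficiently small $s>0$.
\item[(ii)] There is $b\in Y$ such that $b\le\psi(t)$ for all $t\in(0,r]$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $0<s<t$, apply \eqref{para} with $x_1=x_0+th$, $x_2=x_0$ and
$\lambda=s/t$. Bounding the minimum by $\lambda$ and dividing by $s$ gives
\[
\frac{f(s)}{s}\le\frac{f(t)}{t}+e(t)k_0 .
\]
Hence $\psi(s)\le\psi(t)$ as soon as $2e(s)\le e(t)$. If $e(t)>0$, this holds
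for all small $s$ because $e(s)\to0$. If $e(t)=0$, then $e(s)=0$ because
$\alpha$ is nondecreasing.

(ii) Apply \eqref{para} with $x_1=x_0+th$, $x_2=x_0-rh$ and $\lambda=r/(r+t)$,
so that $\lambda x_1+(1-\lambda)x_2=x_0$. Bound the minimum by $1-\lambda$ and
$\alpha(r+t)$ by $\alpha(2r)$. After multiplication by $(r+t)/(rt)$ we obtain
\[
0\le\frac{f(t)}{t}+\frac{f(-r)+C\alpha(2r)k_0}{r}.
\]
Since $f(t)/t\le\psi(t)$, we may take $b:=-(f(-r)+C\alpha(2r)k_0)/r$.
\end{proof}

\section{Main result}

We need one classical fact about monotone sequences (see McArthur
\cite{mcarthur}), which we prove in full. The second half of the proof is the
usual argument for Dini's theorem in ordered spaces (cf.\
\cite[Section 4]{glueck}).

\begin{lemma}\label{seq}
Let $K$ be a closed convex normal cone in a weakly sequentially complete Banach
space $Y$, and let $b\in Y$. If $b\le y_{n+1}\le y_n$ for all $n\ge1$, then
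$(y_n)$ converges in norm.
\end{lemma}

\begin{proof}
Put $d_n:=y_n-y_{n+1}\in K$. For $I\subset\{1,\dots,m\}$ we have
\[
0\le\sum_{n\in I}d_n\le y_1-y_{m+1}\le y_1-b,
\]
so $\|\sum_{n\in I}d_n\|\le\gamma\|y_1-b\|$ by \eqref{normal}. Given
$y^*\in Y^*$, split $\{1,\dots,m\}$ into two sets according to the sign of
$y^*(d_n)$, and let $m\to\infty$. This yields
\begin{equation}\label{sum}
\sum_{n=1}^{\infty}|y^*(d_n)|\le2\gamma\|y_1-b\|\,\|y^*\|.
\end{equation}
Thus $(y^*(y_n))$ converges for every $y^*$, and $(y_n)$ has a weak limit $y$.

By Mazur's theorem, $y$ lies in every closed convex set that contains a tail of
the sequence. One such set is $y_n-K$, so $y\le y_n$ for each $n$. Another is
the closed convex hull of the sequence, so for any $\varepsilon>0$ there are $m$
and a convex combination $z$ of $y_1,\dots,y_m$ with $\|z-y\|<\varepsilon$. For
$n\ge m$ we have $0\le y_n-y\le z-y$, and therefore
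$\|y_n-y\|\le\gamma\varepsilon$.
\end{proof}

The theorem of Bednarczuk and Le\'sniewski now follows by the standard device
for passing from monotone sequences to monotone nets (cf.\ the proof of
\cite[Theorem 2.1]{glueck}). Eventual monotonicity is all that this device
requires.

\begin{theorem}\label{main}
Let $A$ be a convex subset of a normed space $X$, and let $K$ be a closed convex
normal cone in a weakly sequentially complete Banach space $Y$. Suppose that
$F:X\to Y$ is strongly $\alpha(\cdot)$-$k_0$ paraconvex on $A$ with constant
$C\ge0$, where $k_0\in K$. If $x_0\in A$, $\|h\|=1$ and $x_0+th\in A$ whenever
$|t|$ is sufficiently small, then
\[
F'(x_0;h):=\lim_{t\to0^+}\frac{F(x_0+th)-F(x_0)}{t}
\]
exists in the norm of $Y$.
\end{theorem}

\begin{proof}
Since $e(t)\to0$, it suffices to show that $\psi(t)$, defined by \eqref{psi},
converges as $t\to0^+$. Suppose it does not. Then there is $\varepsilon>0$ such
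that for every $t\in(0,r]$ there are arbitrarily small $s>0$ with
$\|\psi(s)-\psi(t)\|>\varepsilon$. Indeed, otherwise for every $\varepsilon>0$
the values of $\psi$ near $0$ would lie in a ball of radius $\varepsilon$, and
$\psi$ would converge by the Cauchy criterion.

Starting from $t_1=r$, we can therefore use Proposition \ref{mono} to choose
$t_2,t_3,\ldots\in(0,r]$ successively so that
\[
b\le\psi(t_{n+1})\le\psi(t_n)
\qquad\text{and}\qquad
\|\psi(t_{n+1})-\psi(t_n)\|>\varepsilon .
\]
The sequence $y_n:=\psi(t_n)$ contradicts Lemma \ref{seq}.
\end{proof}

\begin{remark}\label{regular}
A closed convex cone in a Banach space is called \emph{regular} if every
decreasing sequence with a lower bound converges in norm. Normality and weak
sequential completeness entered only through Lemma \ref{seq}, so
Theorem \ref{main} holds, with the same proof, in every Banach space ordered by
a regular cone. An example is $c_0$ with its usual cone
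\cite[Examples 2.3]{glueck}, although $c_0$ is not weakly sequentially complete.
For cone convex mappings the link between regularity and directional
differentiability is known; see \cite{borwein,nemeth}.
\end{remark}

\begin{remark}
Suppose that the Banach space $Y$ has no subspace isomorphic to $c_0$. By the
theorem of Bessaga and Pe\l czy\'nski \cite[Theorem 5]{BP}, a series $\sum d_n$
in $Y$ converges whenever $\sum|y^*(d_n)|<\infty$ for all $y^*\in Y^*$. Hence
\eqref{sum} shows that every closed convex normal cone in $Y$ is regular, as is
known from \cite{mcarthur}. By Remark \ref{regular}, weak sequential
completeness in Theorem \ref{main} can be replaced by this weaker assumption.
\end{remark}

\end{document}
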